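\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf A Short Regret Analysis of\\ Robust Causal Bandits for Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust-LCB is an algorithm of Yan, Mukherjee, Var\i c\i, and Tajer for causal bandits whose linear structural equations fluctuate over time. Their main theorem bounds its regret by $2m+\tO(d^{L-\frac12}(\sqrt{NT}+NC))$. Here $N$, $d$, and $L$ are the size, maximum in-degree, and depth of the graph, $T$ is the horizon, $C$ is the deviation budget, and $m$ bounds the observations. The existing analyses track the eigenvalues of two weighted Gram matrices. This paper gives a short, self-contained proof for the same algorithm under the same assumptions. An exact identity reduces the regret to one prediction error per node, and a single log-determinant potential then yields both the $\sqrt T$ term and the $C$ term. No concentration of eigenvalues and no induction on the graph are needed. The resulting bound is explicit and has $d$ in place of $N$.
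\end{abstract}

\section{Motivation and Overview}

In a causal bandit, a learner repeatedly intervenes on the nodes of a causal graph in order to maximize the mean of a reward node. Yan, Mukherjee, Var\i c\i, and Tajer~\cite{source} study linear structural equation models (SEMs) whose edge weights may depart from their nominal values, subject to a total budget $C$. Their main result~\cite[Theorem~5]{source} is that the Robust-LCB algorithm satisfies
\begin{equation}\label{eq:target}
\E[R(T)]\le 2m+\tO\Big(d^{L-\frac12}\big(\sqrt{NT}+NC\big)\Big).
\end{equation}

\head{Motivation.} The point of \eqref{eq:target} is that $C$ is added to $\sqrt T$ and does not multiply it. This is also the difficulty. Robust-LCB gives every sample a weight of order $1/C$, so the usual potential argument for linear bandits yields only $\sqrt{CT}$. The proof in~\cite{source} gets past this with matrix concentration and a long analysis of a ratio of eigenvalues.

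\head{Contribution \& key observations.} We prove \eqref{eq:target} from first principles, without changing the algorithm or its parameters. Two observations shorten the proof.
\begin{enumerate}
\item If the optimistic model and the actual model are driven by the same noise, their rewards differ by a linear combination of prediction errors at the \emph{observed} parent values. Each node can therefore be treated as a separate regression.
\item The confidence width of a regression with Gram matrix $V$ at a sample $x$ is at most $\sqrt{q/C}+\|V^{-1}x\|$, where $q=x^\top V^{-1}x$. In conditional expectation, the second term is bounded by a multiple of $q$, and not merely of $\sqrt q$. The potential argument gives $\sum_t q_t=\tO(dC)$ for $C\ge1$, so the two terms sum to $\tO(\sqrt{dT})$ and $\tO(dC)$.
\end{enumerate}

\head{Related literature.} The analysis in~\cite{source} extends that of Var\i c\i\ et al.~\cite{varici} for a fixed model. The closest later work is~\cite{improved}, which gives the bound $\tO(d^{L-\frac12}(\sqrt T+C))$ for Robust-LCB, again through the eigenvalues of the weighted Gram matrices. The removal of $N$ is thus due to~\cite{improved}, and our proof recovers that form too. For fixed models and other algorithms, bounds without polynomial dependence on $N$ in the leading term appear in~\cite{general,unknown}. In particular, \cite{general} already multiplies a per-node cumulative error by a geometric sum in $d$.

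Most of our ingredients are known. The first observation is the resolvent identity, used as in the simulation lemma of reinforcement learning~\cite{kearns}. Feng and Chen~\cite{feng}, following Li et al.~\cite{li}, use an analogous inequality for binary causal bandits. The log-determinant potential is standard~\cite{dani,abbasi}. Lemma~\ref{lem:conf} is a fixed-time version of~\cite[Lemma~2]{source}, reproved here for completeness. Its proof combines the weighting argument of He et al.~\cite{he}, the norm of Russac et al.~\cite{russac}, and the method of mixtures~\cite{pena,abbasi}. We have not found the second observation in earlier work.

\head{Notations.} We write $[N]=\{1,\dots,N\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Plain norms are Euclidean for vectors and spectral for matrices, and $[A]_i$ is the $i$-th column of $A$. As in~\cite{source}, $\tO$ hides logarithmic factors and the system constants $m$ and $\kappa$ defined below. Numbered references to~\cite{source} are to its arXiv version.

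\section{Causal Bandit Model}

\noindent\textbf{Causal graphical model.} Let $\mathcal G$ be a known directed acyclic graph on $[N]$, with maximum in-degree $d\ge1$ and with $L$ edges on its longest path. Let $\pa(i)$ be the set of parents of $i$, and let $\mathcal I$ be the set of nodes that have a parent. All weight matrices $A$ are \emph{supported on $\mathcal G$}, meaning that $A_{ji}=0$ unless $j\in\pa(i)$. We regard $[A]_i$ and $X_{\pa(i)}$ as vectors in $\mathbb R^{|\pa(i)|}$, dropping the zero padding of~\cite{source}. Since $A^{L+1}=0$, we can define
\begin{equation}\label{eq:f}
f(A)\triangleq\sum_{\ell=0}^L A^\ell e_N=(I-A)^{-1}e_N .
\end{equation}

\head{Intervention model.} There are two unknown weight matrices $B$ and $B^*$. An intervention is a set $a\subseteq[N]$. Its matrix $B_a$ has $i$-th column $[B^*]_i$ if $i\in a$, and $[B]_i$ otherwise. The nominal model under $a$ is $X=B_a^\top X+\epsilon$, where the noise $\epsilon$ has known mean $\nu$.

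\head{Causal bandit model.} The reward is $X_N$. By \eqref{eq:f}, its nominal mean is $\mu_a=\ip{f(B_a)}{\nu}$. Let $a^*$ maximize $\mu_a$. In round $t$ the learner chooses $a(t)$ and observes $X(t)$. Its regret is
\[
\E[R(T)]\triangleq T\mu_{a^*}-\sum_{t=1}^T\E[X_N(t)] .
\]

\section{Temporal Model Fluctuations}

The data of round $t$ come from a perturbed model on the same graph:
\[
X(t)=D(t)^\top X(t)+\epsilon(t),\qquad D(t)=B_{a(t)}+\Delta(t).
\]
Let $\mathcal F_t$ be generated by everything that is determined before $\epsilon(t)$ is drawn, including $a(t)$ and $\Delta(t)$. Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The assumptions, for all $i\in\mathcal I$ and $t\in[T]$, are as follows.
\begin{itemize}
\item[(A1)] \textbf{Deviation budget.} $\sum_{s=1}^T\|[\Delta(s)]_i\|\le C$ for a known $C>0$.
\item[(A2)] \textbf{Boundedness.} The columns of $B$ and $B^*$ have norm at most $1$. In the nominal and the actual models, $\|X\|\le m$, where $m\ge1$.
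\item[(A3)] \textbf{Noise.} $\epsilon(t)$ is independent of $\mathcal F_t$ and has mean $\nu$. Given $\mathcal F_t$ and $X_{\pa(i)}(t)$, the variable $\epsilon_i(t)-\nu_i$ is $1$-sub-Gaussian.
\item[(A4)] \textbf{Non-degeneracy.} $\E_t[X_{\pa(i)}(t)X_{\pa(i)}(t)^\top]\succeq\kappa I$ for an unknown $\kappa>0$.
\end{itemize}
These are the conditions under which \eqref{eq:target} is proved in~\cite{source}. Each of its two deviation measures, $C=m_{\rm c}C_{\rm DF}$ and $C=C_{\rm AD}$, implies (A1). Condition (A3) is the form in which its Lemma~3 uses exogenous sub-Gaussian noise. The constant $\kappa$ is the $\kappa_{\min}$ of its Appendix~C, which is absorbed in the $\tO$ of \eqref{eq:target}. Remark~\ref{rem:kappa} shows that this dependence cannot be removed.

\section{Robust-LCB Algorithm}

This section recalls the algorithm of~\cite{source}.

\head{Robust estimation.} Each node $i\in\mathcal I$ runs two weighted regressions, one on the rounds in which it is intervened and one on the other rounds. Let $\mathcal T_{i,a}(t)$ be the set of rounds $s\le t$ in which $a(s)$ and $a$ agree on whether to intervene on $i$. With $x_s=X_{\pa(i)}(s)$ and with sums over $s\in\mathcal T_{i,a}(t)$, set
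\begin{gather*}
V_{i,a}(t)\triangleq I+\sum_s w_i(s)\,x_sx_s^\top,\qquad
\tV_{i,a}(t)\triangleq I+\sum_s w_i(s)^2\,x_sx_s^\top,\\
\hat b_{i,a}(t)\triangleq V_{i,a}(t)^{-1}\sum_s w_i(s)\,x_s\,(X_i(s)-\nu_i).
\end{gather*}

\head{Confidence ellipsoids.} Let $V$, $\tV$, and $\hat b$ denote these three quantities at time $t-1$. Then
\begin{gather*}
\mathcal C_{i,a}(t)\triangleq\big\{\theta:\ \|\theta\|\le1,\ \ \|V(\theta-\hat b)\|_{\tV^{-1}}\le\beta_t\big\},\\
\beta_t\triangleq\sqrt{2\log(1/\delta)+d\log\big(1+m^2t/(dC^2)\big)}+1+m .
\end{gather*}

\head{Weight designs.} The weights are given by $1/w_i(t)=C\max\{1,\|x_t\|_{\tV_{i,a(t)}(t)^{-1}}\}$. As printed in~\cite{source} this equation is implicit, and one may instead use the matrix at time $t-1$. Our proof covers both readings. It uses only that $w_i(t)$ is determined by $\mathcal F_t$ and $x_t$, and that
\begin{equation}\label{eq:w}
\frac1{mC}\le w_i(t)\le\frac1C,\qquad w_i(t)\,\|x_t\|_{\tV_{i,a(t)}(t)^{-1}}\le\frac1C .
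\end{equation}
These bounds hold because $\tV_{i,a}(t)\succeq\tV_{i,a}(t-1)\succeq I$ and $\|x_t\|\le m$.

\head{Intervention selection.} The learner plays any $a(t)$ that maximizes
\[
{\rm UCB}_a(t)\triangleq\max\big\{\ip{f(\Theta)}{\nu}:\ [\Theta]_i\in\mathcal C_{i,a}(t)\text{ for all }i\in\mathcal I\big\},
\]
with the convention $\max\emptyset=-\infty$.

\section{Regret Analysis}

Section~\ref{sec:upper} derives the regret bound from three lemmas, and Section~\ref{sec:compare} compares the argument with the earlier ones.

\subsection{Regret Upper Bound}\label{sec:upper}

We twice use the following form of the AM--GM inequality. If $M\succeq0$ has order at most $d$, then
\begin{equation}\label{eq:det}
\log\det(I+M)\le d\log(1+\tr M/d).
\end{equation}
The first lemma says that the ellipsoids contain the nominal weights.

\begin{lemma}[Estimator concentration]\label{lem:conf}
For $t\in[T]$, let $\mathcal E_t\in\mathcal F_t$ be the event that $[B_a]_i\in\mathcal C_{i,a}(t)$ for all $i\in\mathcal I$ and all $a$. Then $\mathbb P(\mathcal E_t)\ge1-2N\delta$.
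\end{lemma}

\begin{proof}
Fix one of the at most $2N$ regressions. Let $b=[B_a]_i$ be its target, and take $V$, $\tV$, $\hat b$ at time $t-1$. For $s<t$, put $z_s=w_i(s)x_s$ if $s\in\mathcal T_{i,a}(t-1)$, and $z_s=0$ otherwise. Then $\tV=I+\sum_s z_sz_s^\top$, and the structural equation of node $i$ gives
\[
V(\hat b-b)=S+\sum_{s<t}\ip{[\Delta(s)]_i}{x_s}\,z_s-b,
\qquad S\triangleq\sum_{s<t}(\epsilon_i(s)-\nu_i)\,z_s .
\]
We bound each term in the $\tV^{-1}$-norm. The last one is at most $1$. By \eqref{eq:w}, $\|z_s\|_{\tV^{-1}}\le1/C$, so by (A1) the middle one is at most $m$.

For fixed $\lambda$, (A3) and successive conditioning give $\E\exp\big(\ip{\lambda}{S}-\frac12\sum_s\ip{\lambda}{z_s}^2\big)\le1$. Averaging over $\lambda\sim\mathcal N(0,I)$ and completing the square, we obtain
\[
\E\Big[(\det\tV)^{-1/2}\exp\big(\tfrac12\|S\|^2_{\tV^{-1}}\big)\Big]\le1 .
\]
By Markov's inequality, $\|S\|_{\tV^{-1}}^2\le2\log(1/\delta)+\log\det\tV$ with probability at least $1-\delta$. Since $\tr(\tV-I)\le m^2t/C^2$, \eqref{eq:det} shows that the three bounds add up to at most $\beta_t$. A union bound finishes the proof.
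\end{proof}

The second lemma is the only place where the graph enters. Let $p_i$ be the number of directed paths from $i$ to $N$, with $p_N=1$, and let $P\triangleq\sum_{i\in\mathcal I}p_i$. The proof is in Appendix~\ref{app:prop}.

\begin{lemma}[Error propagation]\label{lem:prop}
Let $D$ and $\Theta$ be supported on $\mathcal G$, with the entries of $\Theta$ in $[-1,1]$. If $X=D^\top X+\epsilon$, then
\[
\big|\ip{f(\Theta)}{\epsilon}-X_N\big|\le\sum_{i\in\mathcal I}p_i\,\big|\ip{[\Theta-D]_i}{X_{\pa(i)}}\big| .
\]
Moreover, $P\le1+d+\dots+d^{L-1}$.
\end{lemma}

The third lemma concerns a single node and replaces the eigenvalue analysis. The proof is in Appendix~\ref{app:width}.

\begin{lemma}[Cumulative width]\label{lem:width}
Fix $i\in\mathcal I$. Write $x_t=X_{\pa(i)}(t)$, $V_t=V_{i,a(t)}(t-1)$, and $\tV_t=\tV_{i,a(t)}(t-1)$, and define
\[
\rho_i(t)\triangleq\min\big\{1,\|V_t^{-1}x_t\|_{\tV_t}\big\},\qquad
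\Lambda\triangleq2d\log\Big(1+\frac{m^2T}{dC}\Big).
\]
Then
\[
\E\sum_{t=1}^T\rho_i(t)\le\sqrt{2m\Lambda T}+\frac{m(C+m)\Lambda}{\sqrt\kappa}.
\]
\end{lemma}

\begin{theorem}[Regret upper bound]\label{thm:main}
Under \textup{(A1)--(A4)}, Robust-LCB with $\delta=\frac1{2NT}$ satisfies
\begin{equation}\label{eq:explicit}
\E[R(T)]\le2m+mPC+2P\beta_T\left(\sqrt{2m\Lambda T}+\frac{m(C+m)\Lambda}{\sqrt\kappa}\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:order}
\E[R(T)]\le2m+\tO\Big(d^{L-\frac12}\big(\sqrt{dT}+dC\big)\Big),
\end{equation}
and \eqref{eq:target} follows because $d<N$.
\end{theorem}

\noindent\emph{Proof sketch.} On $\mathcal E_t$, optimism and Lemma~\ref{lem:prop} bound the regret of round $t$ by a weighted sum of prediction errors. The error at node $i$ is at most $2\beta_T\rho_i(t)+m\|[\Delta(t)]_i\|$. Lemma~\ref{lem:width} and (A1) sum these errors over time. Appendix~\ref{app:main} gives the full proof.

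\begin{remark}
The regret can also be measured in the nominal model, as $\E\sum_t(\mu_{a^*}-\mu_{a(t)})$. Lemma~\ref{lem:prop} with $\Theta=B_{a(t)}$ and $D=D(t)$ shows that this differs from $\E[R(T)]$ by at most $mPC$. Hence \eqref{eq:order} holds for both notions.
\end{remark}

\subsection{Comparison with the Earlier Analyses}\label{sec:compare}

\noindent\textbf{Proof structure.} Lemma~\ref{lem:conf} is common to our proof and the earlier ones. Lemma~\ref{lem:prop} replaces the binomial expansion of matrix powers and the induction in~\cite[Appendix~B]{source}. Lemma~\ref{lem:width} replaces the following parts of~\cite[Appendices~C, E, and~F]{source}:
\begin{itemize}
\item four families of error events for singular values, controlled by a matrix concentration lemma from~\cite{varici};
\item the separate treatment of under-explored rounds and the count of least-sampled nodes;
\item the monotonicity proofs for two auxiliary functions and the integration of one of them.
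\end{itemize}
Unlike~\cite{source,improved}, we never need to know how fast the eigenvalues of a Gram matrix grow.

\head{Regret bounds.} The simplification is not paid for by new hidden constants. Up to logarithms, the leading terms displayed in~\cite[Appendix~C]{source} and those of \eqref{eq:explicit} are, respectively,
\[
(\beta_T+1)^Ld^{\frac{L-1}2}\left(\frac{\sqrt{m\kappa_{\max}}}{\kappa}\sqrt{NT}+\frac m\kappa NC\right)
\quad\text{and}\quad
\beta_TP\left(\sqrt{mdT}+\frac m{\sqrt\kappa}\,d\,(C+m)\right).
\]
Here $\kappa_{\max}$ bounds the second moments in (A4) from above. In our bound $\beta_T$ appears only once, and the $\sqrt T$ term does not involve $\kappa$. Taking traces in (A4) gives $d\le m^2/\kappa$. Thus \eqref{eq:order} also implies the form $\tO(d^{L-\frac12}(\sqrt T+C))$ of~\cite{improved}, with a further factor $m^2/\kappa$ in the constant. This last step is not used to derive \eqref{eq:target}.

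\begin{remark}\label{rem:kappa}
No proof of \eqref{eq:target} can be uniform in $\kappa$. Take the graph $1\to2$, with weight $0$ without intervention and weight $1$ under intervention. Let $\epsilon\equiv(\sqrt\kappa,0)$ with $\kappa=C/T\le\frac12$, let $m=1$, and let the deviation budget go unused. Every sample weight equals $1/C$. In both regressions, $V\le2$, $\tV\ge1$, and $\hat b\in[0,1]$. Since $\beta_t\ge2$, both confidence sets always contain $1$, so all interventions are tied. If ties are broken in favor of $a=\emptyset$, the regret is $T\sqrt\kappa=C/\sqrt\kappa=\sqrt{CT}$.
\end{remark}

\section{Concluding Remarks}

The regret guarantee of Robust-LCB follows from a confidence bound, a linear identity, and one potential argument. Non-degeneracy is used only in \eqref{eq:key} below, where it bounds the inverse Gram matrix by the expected exploration bonus. That step does not depend on the graph, and it may be useful for other weighted regressions with random covariates. The gap between the upper and lower bounds of~\cite{source} in the exponent of $d$ is not addressed here.

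\appendix

\section{Proof of Lemma~\ref{lem:prop}}\label{app:prop}

We have $\epsilon=(I-\Theta)^\top X+(\Theta-D)^\top X$, and $(I-\Theta)f(\Theta)=e_N$ by \eqref{eq:f}. Therefore
\[
\ip{f(\Theta)}{\epsilon}=X_N+\sum_{i\in\mathcal I}f_i(\Theta)\,\ip{[\Theta-D]_i}{X_{\pa(i)}} .
\]
By \eqref{eq:f}, the coordinate $f_i(\Theta)$ is the sum, over the paths from $i$ to $N$, of the product of the entries of $\Theta$ along the path. Hence $|f_i(\Theta)|\le p_i$.

A path that starts in $\mathcal I$ can be extended backwards, so it has at most $L-1$ edges. At most $d^\ell$ paths with $\ell$ edges end at $N$. This gives the bound on $P$. \qed

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

Let $q_t=x_t^\top V_t^{-1}x_t$, so that $q_t\le m^2$. Since $w_i(s)^2\le w_i(s)/C$, we have $\tV_t\preceq I+V_t/C$. Hence $\|V_t^{-1}x_t\|^2_{\tV_t}\le\|V_t^{-1}x_t\|^2+q_t/C$, and
\begin{equation}\label{eq:split}
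\rho_i(t)\le\sqrt{\min\{1,q_t/C\}}+\|V_t^{-1}x_t\| .
\end{equation}

\noindent\textbf{The potential.} Round $t$ multiplies the determinant of one of the two matrices $V_{i,a}$ by $1+w_i(t)q_t\ge1+q_t/(mC)$, and leaves the other unchanged. By \eqref{eq:det}, each of the two has log-determinant at most $\Lambda/2$ at time $T$. Using $\frac u{1+u}\le\log(1+u)$, we get
\[
\sum_{t=1}^T\frac{q_t}{mC+q_t}\le\sum_{t=1}^T\log\Big(1+\frac{q_t}{mC}\Big)\le\Lambda .
\]
The denominator $mC+q_t$ is at most $2m\max\{C,q_t\}$, and also at most $m(C+m)$. Therefore
\begin{equation}\label{eq:potential}
\sum_{t=1}^T\min\{1,q_t/C\}\le2m\Lambda
\qquad\text{and}\qquad
\sum_{t=1}^Tq_t\le m(C+m)\Lambda .
\end{equation}

\noindent\textbf{The first term.} By Cauchy--Schwarz and \eqref{eq:potential}, the first terms in \eqref{eq:split} sum to at most $\sqrt{2m\Lambda T}$.

\head{The second term.} The matrix $V_t$ is $\mathcal F_t$-measurable, so (A4) gives
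\begin{equation}\label{eq:key}
\E_t[q_t]=\tr\big(V_t^{-1}\,\E_t[x_tx_t^\top]\big)\ge\kappa\tr V_t^{-1}\ge\kappa\,\|V_t^{-1}\| .
\end{equation}
Also $\|V_t^{-1}x_t\|^2\le\|V_t^{-1}\|\,q_t$. By Jensen's inequality and \eqref{eq:key},
\[
\E_t\|V_t^{-1}x_t\|\le\sqrt{\|V_t^{-1}\|\,\E_t[q_t]}\le\frac{\E_t[q_t]}{\sqrt\kappa}.
\]
By \eqref{eq:potential}, the expected sum of the second terms in \eqref{eq:split} is at most $m(C+m)\Lambda/\sqrt\kappa$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $t$ and suppose that $\mathcal E_t$ holds. Let $\Theta$ be an $\mathcal F_t$-measurable matrix that attains ${\rm UCB}_{a(t)}(t)$. Then
\begin{equation}\label{eq:optimism}
\mu_{a^*}\le{\rm UCB}_{a^*}(t)\le\ip{f(\Theta)}{\nu}=\E_t\ip{f(\Theta)}{\epsilon(t)} .
\end{equation}
For $i\in\mathcal I$, the vector $u=[\Theta-B_{a(t)}]_i$ is a difference of two points of $\mathcal C_{i,a(t)}(t)$. In the notation of Lemma~\ref{lem:width}, this gives $\|V_tu\|_{\tV_t^{-1}}\le2\beta_T$ and $\|u\|\le2$. By Cauchy--Schwarz,
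\[
|\ip{u}{x_t}|=|\ip{V_tu}{V_t^{-1}x_t}|\le2\beta_T\|V_t^{-1}x_t\|_{\tV_t}
\qquad\text{and}\qquad
|\ip{u}{x_t}|\le2m\le2\beta_T .
\]
Thus $|\ip{u}{x_t}|\le2\beta_T\rho_i(t)$. Since $[\Theta-D(t)]_i=u-[\Delta(t)]_i$, Lemma~\ref{lem:prop} and \eqref{eq:optimism} show that on $\mathcal E_t$,
\[
\mu_{a^*}-\E_t[X_N(t)]\le\sum_{i\in\mathcal I}p_i\Big(2\beta_T\,\E_t[\rho_i(t)]+m\,\|[\Delta(t)]_i\|\Big).
\]
The right side is always nonnegative. Off $\mathcal E_t$ the left side is at most $2m$, and by Lemma~\ref{lem:conf} this case has probability at most $1/T$. Take expectations and sum over $t$. Lemma~\ref{lem:width} and (A1) then give \eqref{eq:explicit}.

For \eqref{eq:order}, note that $\beta_T=\tO(\sqrt d)$, that $\Lambda=\tO(d)$, and that $P\le2d^{L-1}$ when $d\ge2$. When $d=1$ we have $P\le L$, which is smaller than the factor $(\beta_T+1)^L$ that the $\tO$ of~\cite{source} hides in this case. So \eqref{eq:explicit} is $2m+\tO(d^{L-\frac12}(\sqrt{dT}+dC+d))$. If $T\ge d$, then $d\le\sqrt{dT}$ and \eqref{eq:order} follows. If $T<d$, it follows from $\E[R(T)]\le2mT\le2m\sqrt{dT}$. \qed

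\end{document}
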